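\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\bA}{{\mathbf A}}\newcommand{\bC}{{\mathbf C}}\newcommand{\bI}{{\mathbf I}}
\newcommand{\bK}{{\mathbf K}}\newcommand{\bS}{{\mathbf S}}\newcommand{\bU}{{\mathbf U}}
\newcommand{\bX}{{\mathbf X}}\newcommand{\ba}{{\mathbf a}}\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}\newcommand{\bx}{{\mathbf x}}
\newcommand{\bLa}{\boldsymbol{\Lambda}}\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\bSi}{\boldsymbol{\Sigma}}
\newcommand{\calB}{{\mathcal B}}\newcommand{\calF}{{\mathcal F}}\newcommand{\calN}{{\mathcal N}}
\newcommand{\RR}{{\mathbb R}}\newcommand{\ve}{\varepsilon}\newcommand{\wh}{\widehat}
\newcommand{\diag}{{\rm diag}}\newcommand{\var}{{\rm Var}}\newcommand{\cov}{{\rm Cov}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}.}

\begin{document}
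\title{\bf Estimating Conditionally Uncorrelated Components\\ in High Dimensions at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan, Wang and Yao estimated the conditionally uncorrelated components (CUCs) of a $d$-variate time series with loss $O_P(n^{-1/2})$, for fixed $d$ and under a growth condition on their criterion. We remove the growth condition and obtain the rate $d/n$ for all $d$ and $n$. The volatilities follow no parametric model, and need only be distinguishable two at a time. The rate is minimax when this pairwise separation is bounded away from zero. Its dependence on a vanishing separation is optimal up to a factor $(\log d/\log\log d)^2$. A second version of the bound needs neither stationarity nor mixing. The main tool is a perturbation theorem for joint diagonalization under pairwise eigenvalue gaps, whose condition number is shown to be of exact order $\log d/\log\log d$. The results are illustrated with a high-dimensional CUC-GARCH model.
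\end{abstract}

\section{Introduction}

Portfolio selection and risk measurement call for the conditional covariance matrix of many returns at once, and the number of assets is often not small in comparison with the length of the record. An attractive way to handle such a matrix is to rotate the returns into components whose volatilities can be modelled one by one. The rotation has $d(d-1)/2$ unknown parameters, so it matters how many observations are needed to learn it.

Let $\{\bX_t\}$ be a $d$-variate return series with natural filtration $\{\calF_t\}$ and $E(\bX_t|\calF_{t-1})=0$. It has {\sl conditionally uncorrelated components} (CUCs) if
\begin{equation}\label{cuc}
\var(\bX_t|\calF_{t-1})=\bA_0\,\diag(\sigma_{t1}^2,\cdots,\sigma_{td}^2)\,\bA_0^\top
\end{equation}
for a constant orthogonal matrix $\bA_0$. The model is due to Fan, Wang and Yao (2005), hereafter FWY. They estimate $\bA_0$ by jointly diagonalizing the second moment matrices of $\bX_t$ over a class of past events. For matrices with columns $\wh\ba_j$ and $\ba_i$, their loss is
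\begin{equation}\label{loss}
D(\wh\bA,\bA)=1-\frac1d\sum_{i=1}^d\max_{1\le j\le d}|\ba_i^\top\wh\ba_j| .
\end{equation}
Their Theorem~1 gives consistency, and the rate $D=O_P(n^{-1/2})$ under moment and mixing conditions and a growth condition (A5) on the criterion. The dimension is fixed. As $D$ is a squared distance, this is the rate $n^{-1/4}$ for the columns.

Later estimators for fixed $d$ include those of Boswijk and van der Weide (2011), Matteson and Tsay (2011) and Hu and Tsay (2014). Miettinen, Matilainen, Nordhausen and Taskinen (2020) obtain a root-$n$ normal limit, and hence $D=O_P(n^{-1})$, for independent components with finite eighth moments. Thus for fixed $d$ the rate $n^{-1}$ is known in submodels of (\ref{cuc}).

A diverging dimension is allowed in the related decorrelation methods of Chang, Guo and Yao (2018) and Han, Chen, Zhang and Yao (2024). They rest on the eigenanalysis of an aggregated matrix, and their accuracy depends on its eigengaps. If all $d$ components are to be separated in this way, some gap is at most $O(1/d)$ times the norm of that matrix. For independent component analysis of i.i.d.\ data, Auddy and Yuan (2023) show that the optimal sample size is linear in $d$; see also Bi et al.\ (2026) for data from several environments. The CUCs, however, need not be independent, and the past events that distinguish them are not known in advance.

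The perturbation theory of joint diagonalization has been studied by Cardoso (1994), Afsari (2008) and He and Kressner (2024), among others. There the errors are summed over a finite family of matrices. In the CUC problem the family may be infinite, and each pair of components may be separated by a different member of it. Treating the pairs one at a time loses a factor $d$, and leads to the requirement $n\gg d^2$.

In this paper we show that $n\gg d$ is enough. Let $V$ be the VC-index of the class of events, and let $\delta$ be the smallest separation that the class achieves between two components. When CUCs exist, the identification condition of FWY says precisely that $\delta>0$. Our results are as follows.
\begin{itemize}
\item[(i)] Under the moment and mixing conditions of FWY, and without (A5), a modification of their estimator satisfies
\[
E\,D(\wh\bA,\bA_0)^{1/2}\le\frac{CL}{\delta}\Big(\frac{d+V}n\Big)^{1/2},\qquad
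L=\min(\ell_d,\delta^{-2}),\quad \ell_d=\frac{\log(8d)}{\log\log(8d)},
\]
with $C$ free of $d$, $n$, $V$ and $\delta$. There is a corresponding bound when CUCs do not exist.
\item[(ii)] For the class of balls, no estimator improves on this by more than a factor of order $L$. For fixed $\delta$ the minimax rate for $D$ is therefore $\min(1,d/n)$.
\item[(iii)] For a finite class of events, a bound of the same form holds without stationarity or mixing.
\item[(iv)] The condition number of joint diagonalization under pairwise gaps is of exact order $\ell_d$.
\end{itemize}
To our knowledge, no minimax rate in $d$ and $n$ was available for model (\ref{cuc}). The main new ingredient is (iv). We turn an inaccurate diagonalizer into a random walk on the components, and show that this walk would generate more entropy than $d$ states can hold. Our results concern statistical accuracy only; we do not claim that the estimator can be computed in polynomial time.

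Section~2 presents the estimator and the theorems. Section~3 applies them to a CUC-GARCH model. All proofs are given in the appendices.

\section{Methodology}

\subsection{Basic setting}

Throughout, $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c$ and $C$ may change from line to line. Except in Theorem~3, the process is stationary and, as in FWY, standardized so that $\var(\bX_t)=\bI_d$; see Remark~3.

Fix an integer $k_0\ge1$ and a class $\calB$ of Borel sets in $\RR^d$. We observe $\bX_{1-k_0},\cdots,\bX_n$. Suprema over $(k,B)$ run over $1\le k\le k_0$ and $B\in\calB$, and we make the usual measurability assumptions on them. Put
\[
\bC_k(B)=E\{\bX_t\bX_t^\top I(\bX_{t-k}\in B)\}.
\]
For an orthogonal matrix $\bA=(\ba_1,\cdots,\ba_d)$ define
\begin{align}
\Phi(\bA)&=\sup_{k,B}\ \min_{\bGa\ {\rm diagonal}}\|\bA^\top\bC_k(B)\bA-\bGa\|,\label{Phi}\\
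\delta(\bA)&=\min_{i\ne j}\ \sup_{k,B}\big|\ba_i^\top\bC_k(B)\ba_i-\ba_j^\top\bC_k(B)\ba_j\big|.\label{gap}
\end{align}
The first quantity measures the conditional correlation left after rotating by $\bA$, and $\Phi(\bA_0)=0$ under (\ref{cuc}). The second is the {\sl pairwise gap}, and lies in $[0,1]$. In (\ref{gap}) the event may depend on the pair $(i,j)$. No single matrix $\bC_k(B)$ is required to have distinct eigenvalues.

\subsection{Estimation of CUCs}

\subsubsection{Estimation procedure}

We change the procedure of FWY in two places. The matrices $\bC_k(B)$ are estimated robustly, and the departure from diagonality is measured in the spectral norm.

Let $V\ge1$ be the complexity of $\calB$ and $p\ge2$ a moment index, both specified below. Put
\[
\nu=n/(d+V),\qquad M=\nu^{1/(2p-2)}.
\]
Let $\calN$ be a $1/4$-net of the unit sphere with at most $9^d$ points. Then $\|\bS\|\le2\max_{\bu\in\calN}|\bu^\top\bS\bu|$ for all symmetric $\bS$ (Vershynin 2018, Chapter~4). Define
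\[
\wh c_k(\bu,B)=\frac1n\sum_{t=1}^n\min\{(\bu^\top\bX_t)^2,M\}\,I(\bX_{t-k}\in B).
\]
Let $\wh\bC_k(B)$ be the symmetric matrix $\bS$ that minimizes $\max_{\bu\in\calN}|\bu^\top\bS\bu-\wh c_k(\bu,B)|$, with ties broken by the least Frobenius norm. Fitting a matrix to robust directional estimates is a known device; see Catoni (2016). By the triangle inequality,
\begin{equation}\label{net}
\|\wh\bC_k(B)-\bS\|\le4\max_{\bu\in\calN}|\wh c_k(\bu,B)-\bu^\top\bS\bu|\quad\mbox{for every symmetric }\bS.
\end{equation}
Let $\Phi_n$ be (\ref{Phi}) with $\wh\bC_k(B)$ in place of $\bC_k(B)$. It is continuous, since $\wh\bC_k(B)$ takes finitely many values as $B$ varies. Our estimator $\wh\bA$ is a minimizer of $\Phi_n$ over the orthogonal matrices. It uses no knowledge of the gap, or of the events that attain it.

\subsubsection{Finite-sample properties}

We use the following conditions.
\begin{quote}
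(C1) The class $\calB$ has VC-index at most $V$.

(C2) The process $\{\bX_t\}$ is strictly stationary, and $E|\bu^\top\bX_t|^{2p}\le\kappa$ for all unit vectors $\bu$, where $p>2$.

(C3) Its $\beta$-mixing coefficients satisfy $\beta(m)\le\kappa m^{-b}$ for all $m\ge1$, where $b>p/(p-2)$.
\end{quote}
These are conditions (A1), (A2) and (A4) of FWY, with the constants named. Only one-dimensional projections enter (C2).

\head{Theorem 1} Let (C1)--(C3) hold and $n\ge d+V$. There is a constant $C$, depending only on $p,b,\kappa$ and $k_0$, with the following properties.

(i) For every orthogonal $\bA_0$ with $\delta=\delta(\bA_0)>0$,
\[
E\,D(\wh\bA,\bA_0)^{1/2}\le\frac{CL}\delta\Big\{\Big(\frac{d+V}n\Big)^{1/2}+\Phi(\bA_0)\Big\},\qquad L=\min(\ell_d,\delta^{-2}).
\]
In particular, under (\ref{cuc}),
\[
D(\wh\bA,\bA_0)=O_P\Big(L^2\,\frac{d+V}{n\delta^2}\Big),
\]
however $d$, $V$ and $\delta$ vary with $n$.

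(ii) Whether or not CUCs exist, $E\,\Phi(\wh\bA)\le\min_\bA\Phi(\bA)+C\{(d+V)/n\}^{1/2}$.

\medskip
Balls, half-spaces, slabs and rectangles all have $V=O(d)$. For these classes $D=O_P(d/n)$ as long as CUCs exist and $\delta$ stays away from zero.

\head{Remark 1} The population criterion of FWY is $\Psi(\bA)=\sum_{i<j}\sup_{k,B}|\ba_i^\top\bC_k(B)\ba_j|$, and $\Psi\ge\Phi$. Their (A3) requires its minimizer to be unique up to order and signs. Their (A5) requires $\Psi(\bA)-\Psi(\bA_0)\ge aD(\bA,\bA_0)$ near $\bA_0$. Suppose that (\ref{cuc}) holds. If $\delta=0$, some pair of columns can be rotated without changing $\Psi$, and (A3) fails. If $\delta>0$, Theorem~4 below gives
\[
\Psi(\bA)\ge c\,\delta\,\ell_d^{-1}D(\bA,\bA_0)^{1/2}\quad\mbox{for all orthogonal }\bA.
\]
So (A3) is equivalent to $\delta>0$, and it implies (A5). For fixed $d$, Appendix~A of FWY shows that their sample criterion is uniformly within $O_P(n^{-1/2})$ of $\Psi$. Hence their own estimator has $D=O_P(n^{-1})$ in that case.

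\head{Remark 2} When CUCs do not exist, the best rotation depends on the criterion, as it does in FWY. If $\Phi(\bA)-\Phi(\bA_0)\ge aD(\bA,\bA_0)$ for all $\bA$, part (ii) gives $ED(\wh\bA,\bA_0)\le Ca^{-1}\{(d+V)/n\}^{1/2}$. This is the analogue of their rate, with the dimension made explicit. Part (i) needs no such assumption.

\head{Remark 3} Suppose that $\bSi=\var(\bX_t)$ is unknown, with eigenvalues at least $c_0>0$. Include $\RR^d$ in $\calB$, put $\wh\bSi=\wh\bC_1(\RR^d)$, and use $\wh\bSi^{-1/2}\wh\bC_k(B)\wh\bSi^{-1/2}$ in $\Phi_n$. Lemma~1 in Appendix~A bounds $e_n=\sup_{k,B}\|\wh\bC_k(B)-\bC_k(B)\|$ without using the standardization. If $e_n\le c_0/2$, the whitened matrices have error at most $Ce_n$. The opposite event has probability at most $2Ee_n/c_0$. Thus Theorem~1(i) holds for the rotation of $\bSi^{-1/2}\bX_t$, with $C$ depending also on $c_0$.

\medskip
We turn to optimality. Let ${\mathcal P}(\delta)$ be the set of standardized processes that satisfy (\ref{cuc}), (C2), (C3) and $\delta(\bA_0)\ge\delta$.

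\head{Theorem 2} Let $\calB$ contain all balls, or the $d$ half-spaces $\{\bx:x_i>0\}$. Let $\kappa$ exceed a constant depending only on $p$ and $b$. There are $c,\delta_0>0$, depending only on $k_0$, such that for all $d\ge2$, $n\ge1$ and $0<\delta\le\delta_0$, every estimator $\widetilde\bA$ with orthogonal values satisfies
\[
\sup_{{\mathcal P}(\delta)}E\,D(\widetilde\bA,\bA_0)^{1/2}\ge c\min\Big\{1,\Big(\frac d{n\delta^2}\Big)^{1/2}\Big\}.
\]

For $V=O(d)$, Theorems~1 and~2 match up to constants if either $\delta$ or $d$ is fixed. In particular, for fixed $\delta\le\delta_0$, uniformly consistent estimation is possible if and only if $d=o(n)$. If $\delta\to0$ and $d\to\infty$ together, the bounds on $D^{1/2}$ differ by a factor of order $L\le\ell_d$. We do not know the exact minimax rate in that regime.

\subsubsection{Nonstationary volatilities}

If $\calB$ is finite, the martingale structure of (\ref{cuc}) can replace both stationarity and mixing. Exponentially many sets are allowed. Take $p=2$, so that $M=\nu^{1/2}$, and define the random variables
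\begin{align*}
\delta_n&=\min_{i\ne j}\max_{k,B}\Big|\frac1n\sum_{t=1}^n(\sigma_{ti}^2-\sigma_{tj}^2)I(\bX_{t-k}\in B)\Big|,\\
\kappa_n&=1+\sup_{\|\bu\|=1}\frac1n\sum_{t=1}^nE\big[(\bu^\top\bX_t)^2\min\{(\bu^\top\bX_t)^2,M\}\,\big|\,\calF_{t-1}\big].
\end{align*}

\head{Theorem 3} Let $\{\bX_t\}$ be any square integrable martingale difference sequence satisfying (\ref{cuc}). Let $k_0|\calB|\le e^V$ and $p=2$. For every $x>0$, with probability at least $1-2e^{-x(d+V)}$,
\[
D(\wh\bA,\bA_0)^{1/2}\le C\min\Big(\ell_d,\,1+\frac{\kappa_n}{\delta_n^2}\Big)\frac{\kappa_n+x}{\delta_n}\Big(\frac{d+V}n\Big)^{1/2},
\]
where $C$ is an absolute constant.

\medskip
For example, let $d$ and $\calB$ be fixed, and let the process be stationary and ergodic with $E\|\bX_t\|^4<\infty$ and $\delta(\bA_0)>0$. Then $\kappa_n=O_P(1)$ and $\delta_n\to\delta(\bA_0)$ almost surely, so $D=O_P(n^{-1})$.

\subsection{Joint diagonalization under pairwise gaps}

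Theorems~1 and~3 rest on a deterministic result. Let $\bA$ and $\bU$ be orthogonal. Consider a family $\bC_\omega=\bA\,\diag\{\lambda_\omega(1),\cdots,\lambda_\omega(d)\}\bA^\top$, with $\omega$ in an arbitrary index set, such that
\begin{equation}\label{pert}
\min_{i\ne j}\sup_\omega|\lambda_\omega(i)-\lambda_\omega(j)|\ge\delta>0,\qquad
\sup_\omega\min_{\bGa\ {\rm diagonal}}\|\bU^\top\bC_\omega\bU-\bGa\|\le\ve .
\end{equation}

\head{Theorem 4} There are absolute constants $c,C>0$ for which the following hold.

(i) Under (\ref{pert}), $D(\bU,\bA)^{1/2}\le C\ell_d\,\ve/\delta$.

(ii) Suppose also that $\lambda_\omega(i)=\langle s_i,g_\omega\rangle$ for elements of a real Hilbert space with $\|s_i\|^2\le h$ and $\|g_\omega\|\le1$. Then $D(\bU,\bA)^{1/2}\le C(1+h/\delta^2)\,\ve/\delta$.

(iii) For all $d\ge2$, $\delta>0$ and $0<\ve\le c\delta/\ell_d$, there are diagonal matrices $\bLa_\omega$ with pairwise gap at least $\delta$, and an orthogonal $\bU$, such that
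\[
\sup_\omega\|\bU\bLa_\omega\bU^\top-\bLa_\omega\|\le\ve,\qquad D(\bU,\bI_d)^{1/2}\ge c\,\ell_d\,\ve/\delta .
\]

For a single matrix, the theorem of Davis and Kahan (1970) gives (i) without the factor $\ell_d$. Theorem~4 shows that $\ell_d$ is the exact price of letting each pair have its own separating matrix. The bound is global, and does not depend on the size of the family. Both families in (iii) commute exactly. Hence no method that uses only the spectral-norm accuracy of the matrices can avoid this factor.

\section{An example}

Consider the CUC-GARCH(1,1) model used in the simulations of FWY, now with $d$ components:
\[
\bX_t=\bA_0(Z_{t1},\cdots,Z_{td})^\top,\quad Z_{tj}=\sigma_{tj}\ve_{tj},\quad
\sigma_{tj}^2=1-\alpha_j-\beta_j+\alpha_jZ_{t-1,j}^2+\beta_j\sigma_{t-1,j}^2 .
\]
The $\ve_{tj}$ are independent $N(0,1)$, and we take the stationary solution. Let the pairs $(\alpha_j,\beta_j)$ belong to a fixed finite set on which $\alpha>0$, $\beta\ge0$ and $\beta^2+2\alpha\beta+3\alpha^2<1$. The last inequality is the condition for a finite fourth moment, and all three pairs used by FWY satisfy it. The components may all have the same law.

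The event that singles out the $i$-th component is $\{|Z_{t-1,i}|>1\}$, which depends on the unknown $\bA_0$. We therefore let $\calB$ consist of the sets $\{\bx:|\bv^\top\bx|>1\}$, with $\bv$ in a $\gamma$-net of the unit sphere of size at most $(3/\gamma)^d$. Take $k_0=1$, $p=2$ and $V=d\log(3/\gamma)$.

\head{Corollary 1} Let $\gamma>0$ be a sufficiently small constant, depending only on the parameter set. If $d=o(n)$, then $D(\wh\bA,\bA_0)=O_P(d/n)$, uniformly in $\bA_0$.

\medskip
Thus the $d(d-1)/2$ rotation parameters are recovered from any record whose length is of larger order than $d$, and without fitting the GARCH equations.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix A --- Proof of Theorem 1}

We first list the standard facts that are used.
\begin{itemize}
\item[(F1)] Blocks of a stationary sequence that are separated by gaps of length $q$ can be coupled with independent blocks having the same laws, so that each block differs from its copy with probability at most $\beta(q)$ (Berbee 1979).
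\item[(F2)] For a stationary sequence $\{W_t\}$ and $r>2$, $|\cov\{f(W_0),f(W_m)\}|\le C\beta(m)^{1-2/r}\|f(W_0)\|_{L_r}^2$ (Davydov 1968).
\item[(F3)] Under (C1), for any probability $P$ and $s\ge1$, the class $\calB$ has a $2^{-s}$-net of size at most $e^{CVs}$ for the distance $P(B\triangle B')$ (van der Vaart and Wellner 1996, Theorem~2.6.4).
\item[(F4)] Let each of $N$ variables have variance at most $v$, and be a sum of independent centred terms bounded by $a$. The expected maximum of their absolute values is at most $C\{(v\log2N)^{1/2}+a\log2N\}$ (ibid., Lemmas~2.2.9 and~2.2.10).
\item[(F5)] Let $P_n$ be the empirical law of $n$ independent draws from $P$. Over a class of sets with shatter function ${\mathbb S}$, the probability that $\sup(P_n-2P)>x/n$ is at most $4{\mathbb S}(2n)e^{-x/16}$. This follows from the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi 2005, Theorem~5.1).
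\end{itemize}
The next lemma is a finite-sample form of the blocking and chaining argument of Arcones and Yu (1994).

\head{Lemma 1} Under the conditions of Theorem~1, $e_n=\sup_{k,B}\|\wh\bC_k(B)-\bC_k(B)\|$ satisfies $Ee_n\le C\nu^{-1/2}$.

\head{Proof} It suffices to treat one $k$. For bounded $\nu$ the claim is immediate from (\ref{net}), so let $\nu\ge4$. The sequence $(\bX_t,\bX_{t-k})$ has mixing coefficients at most $Cm^{-b}$. Write $\xi_t(\bu)=\min\{(\bu^\top\bX_t)^2,M\}$. By (C2),
\[
|E\wh c_k(\bu,B)-\bu^\top\bC_k(B)\bu|\le\kappa M^{1-p}=\kappa\nu^{-1/2}.
\]
In view of (\ref{net}), it remains to bound $E\sup_{\bu\in\calN,B}|\wh c_k(\bu,B)-E\wh c_k(\bu,B)|$.

Put $q=\lceil M^{p/b}\rceil$. The condition $b>p/(p-2)$ means that $1+p/b<p-1$. Hence, for some $\eta>0$,
\begin{equation}\label{qM}
qM\le2\nu^{1/2-\eta},\qquad Mq^{-b}\le\nu^{-1/2}.
\end{equation}
Cut $\{1,\cdots,n\}$ into consecutive blocks of length $q$. An incomplete last block contributes at most $qM/n\le2\nu^{-1/2}$. The odd and the even blocks are treated alike, so consider the odd ones. By (F1) we may replace them by independent copies. All summands lie in $[0,M]$, so this changes the expected supremum by at most $CMq^{-b}\le C\nu^{-1/2}$. Let $G(\bu,B)$ be $n^{-1}$ times the sum of the centred variables $\xi_t(\bu)I(\bX_{t-k}\in B)$ over these independent blocks.

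Let $J=\lceil\log_2\nu\rceil$. For $1\le s\le J$, let $B_s$ be a point nearest to $B$ in the net of (F3), with $P$ the law of $\bX_t$. Put $B_0=\emptyset$. Choose $r\in(2,p)$ with $b(1-2/r)>1$, and put $\theta=1/r-1/p$. By H\"older's inequality,
\[
\big\|\xi_t(\bu)\{I(\bX_{t-k}\in B_s)-I(\bX_{t-k}\in B_{s-1})\}\big\|_{L_r}\le C2^{-\theta s}.
\]
By (F2) within each block, $G(\bu,B_s)-G(\bu,B_{s-1})$ has variance at most $C4^{-\theta s}/n$. It is a sum of independent centred terms bounded by $2qM/n$. There are at most $e^{Cs(d+V)}$ triples $(\bu,B_s,B_{s-1})$. So (F4) and (\ref{qM}) give
\[
E\sup_{\bu,B}|G(\bu,B_J)|\le C\sum_{s=1}^J\Big\{2^{-\theta s}\Big(\frac s\nu\Big)^{1/2}+\frac{qMs}\nu\Big\}\le C\nu^{-1/2}.
\]

For the remainder, $P(B\triangle B_J)\le1/\nu$, and
\[
|G(\bu,B)-G(\bu,B_J)|\le\frac M\nu+\frac Mn\,\#\{t:\bX_{t-k}\in B\triangle B_J\},
\]
where $t$ runs over the independent blocks. Split the count according to the position of $t$ in its block. Each of the $q$ parts involves at most $n$ independent draws from $P$, and we may enlarge it to exactly $n$ draws. By Sauer's lemma, the symmetric differences of sets in $\calB$ have
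\[
\log{\mathbb S}(2n)\le2V\log(2en/V)\le2(d+V)\log(2e\nu).
\]
By (F5), the expected supremum of each part is at most $C(d+V)\log\nu$. The remainder therefore contributes at most $CqM\nu^{-1}\log\nu\le C\nu^{-1/2}$. \hfill$\Box$

\head{Proof of Theorem 1} We have $|\Phi_n(\bA)-\Phi(\bA)|\le e_n$ for all $\bA$. Hence $\Phi(\wh\bA)\le\min_\bA\Phi(\bA)+2e_n$, and (ii) follows from Lemma~1.

For (i), let $\ba_i$ be the columns of $\bA_0$. For $\omega=(k,B)$ put
\[
\lambda_\omega(i)=E\{(\ba_i^\top\bX_t)^2I(\bX_{t-k}\in B)\},\qquad
\bC_\omega=\bA_0\,\diag\{\lambda_\omega(1),\cdots,\lambda_\omega(d)\}\bA_0^\top .
\]
Taking the diagonal of a matrix does not increase its norm, so $\|\bC_\omega-\bC_k(B)\|\le2\Phi(\bA_0)$. Thus (\ref{pert}) holds with $\bU=\wh\bA$ and $\ve=3\Phi(\bA_0)+2e_n$. Moreover, $\lambda_\omega(i)$ is an inner product in $L_2$ as in Theorem~4(ii), with $h=\kappa^{2/p}$. Since $\delta\le1$, parts (i) and (ii) of Theorem~4 give
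\[
D(\wh\bA,\bA_0)^{1/2}\le CL\{\Phi(\bA_0)+e_n\}/\delta.
\]
Now take expectations and apply Lemma~1. \hfill$\Box$

\section*{Appendix B --- Proof of Theorem 2}

{\sl The processes.} Let $\rho=6\delta\le1/3$. For an orthogonal $\bA$, let
\[
\bX_t\,|\,\calF_{t-1}\sim N(0,\ \bI_d+\rho\bA\bS_t\bA^\top),\qquad
\bS_t=I(X_{t-2,1}>0)\,\diag({\rm sgn}\,X_{t-1,1},\cdots,{\rm sgn}\,X_{t-1,d}).
\]
Given $\calF_t$, the event $\{X_{t+1,1}\le0,X_{t+2,1}\le0\}$ has probability $1/4$. Given this event, $(\bX_{t+3},\bX_{t+4})$ is standard normal. So the Markov chain $(\bX_{t-1},\bX_t)$ satisfies Doeblin's condition with absolute constants. It has a stationary version, and $\beta(m)\le Ce^{-cm}$. The conditional covariance matrices have eigenvalues in $[2/3,4/3]$. Hence (C2) and (C3) hold for large $\kappa$. Conditional symmetry gives $E\bS_t=0$, so $\var(\bX_t)=\bI_d$. Clearly (\ref{cuc}) holds with $\bA_0=\bA$.

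For $i\ne j$, the conditional correlation of $X_{t-1,i}$ and $X_{t-1,j}$ given $\calF_{t-2}$ is at most $\rho/(1-\rho)\le1/2$. Therefore $P(X_{t-1,i}>0>X_{t-1,j}|\calF_{t-2})\ge\arccos(1/2)/(2\pi)=1/6$, and
\[
E\{(\sigma_{ti}^2-\sigma_{tj}^2)I(X_{t-1,i}>0)\}=2\rho\,P(X_{t-2,1}>0,\ X_{t-1,i}>0>X_{t-1,j})\ge\rho/6=\delta .
\]
Up to a null set, a half-space is an increasing union of balls. So in both cases of the theorem the law $P_\bA$ of the process lies in ${\mathcal P}(\delta)$.

\medskip\noindent
{\sl A metric.} Let $\varrho(\bA,\bA')=d^{-1/2}\min_{\bf P}\|\bA-\bA'{\bf P}\|_F$, where ${\bf P}$ runs over the signed permutation matrices. This is a pseudometric, and $\varrho^2\le7D$. To see the inequality, match each $i$ for which the maximum in (\ref{loss}) exceeds $2^{-1/2}$ to the maximizing $j$. This matching is injective, and such an $i$ contributes twice as much to the squared Frobenius distance as to $dD$. Complete the matching arbitrarily. With suitable signs, every other $i$ contributes at most $2$ to the former and at least $1-2^{-1/2}$ to the latter.

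\medskip\noindent
{\sl A packing.} Put $r=d(d-1)/2$, and identify a skew-symmetric matrix $\bK$ with its $r$ upper entries. If these are independent and uniform on $[-1,1]$, then $\|\bK\|\le C_0\sqrt d$ with probability at least $1/2$, for an absolute constant $C_0$ (Vershynin 2018, Theorem~4.4.5, applied to the upper triangle). These matrices thus fill a volume of at least $2^{r-1}$. A Euclidean ball of radius $c_1\sqrt r$ has volume at most $(c_1\sqrt{2\pi e})^r$. For a small absolute $c_1$, we can therefore select at least $e^{3r}$ of them with mutual distances at least $c_1\sqrt r$.

For $0<s\le1/(10C_0)$, map each selected $\bK$ to $\bA=\exp(s\bK/\sqrt d)$. The power series gives
\[
\|e^{\bK}-e^{\bK'}-(\bK-\bK')\|_F\le(e^{0.1}-1)\|\bK-\bK'\|_F\quad\mbox{if }\|\bK\|,\|\bK'\|\le0.1 .
\]
Our matrices satisfy $\|\bA-\bI_d\|\le0.1$, so the minimum defining $\varrho$ between two of them is attained at ${\bf P}=\bI_d$. It follows that distinct ones have $\varrho(\bA,\bA')\ge cs$. Also $\|\bA-\bI_d\|_F^2\le s^2d$.

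\medskip\noindent
{\sl Fano's inequality.} Let $Q$ be the law under which the first two observations are independent standard normal vectors, and the later ones follow the above transitions with $\bA=\bI_d$. For centred normal laws with covariance eigenvalues in $[2/3,4/3]$, the Kullback--Leibler divergence is at most $C$ times the squared Frobenius distance between the covariance matrices. The first two observations contribute at most $C\rho^2d$, by conditioning on their past and using convexity. For the later ones, $\bS_t$ is a function of the observations that does not involve $\bA$, and $\|\bA\bS_t\bA^\top-\bS_t\|_F\le2\|\bA-\bI_d\|_F$. By the chain rule, the law of the sample satisfies
\[
{\rm KL}(P_\bA\,\|\,Q)\le C\rho^2d+C(n+k_0)\rho^2s^2d .
\]
This is at most $r$ if $\delta_0$ is small and $s^2=c\min\{1,d/(n\delta^2)\}$ with $c$ small. By Fano's inequality, every rule for identifying $\bA$ in the packing has average error probability at least $1-(r+\log2)/(3r)>1/3$. Apply this to the point of the packing nearest to $\widetilde\bA$. For some $\bA$ we get $P_\bA\{\varrho(\widetilde\bA,\bA)\ge cs/2\}\ge1/3$, and the theorem follows from $\varrho^2\le7D$. \hfill$\Box$

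\section*{Appendix C --- Proof of Theorem 3}

Write $E_{t-1}$ for expectation given $\calF_{t-1}$. Fix $\bu\in\calN$ and $\omega=(k,B)$. Put $I_t=I(\bX_{t-k}\in B)$, $\xi_t=(\bu^\top\bX_t)^2$ and $y_t=I_t\min(\xi_t,M)/M\in[0,1]$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the two processes
\[
\exp\Big\{\pm\sum_{t\le m}(y_t-E_{t-1}y_t)-\sum_{t\le m}E_{t-1}y_t^2\Big\}
\]
are supermartingales. So, with probability at least $1-2e^{-z}$,
\[
\frac Mn\Big|\sum_{t=1}^n(y_t-E_{t-1}y_t)\Big|\le\frac{\kappa_n}M+\frac{Mz}n .
\]
Take $z=(3+x)(d+V)$, so that $Mz/n=(3+x)/M$. There are at most $9^de^V\le e^{3(d+V)}$ pairs $(\bu,\omega)$. Hence the inequality holds for all of them with probability at least $1-2e^{-x(d+V)}$. We work on this event.

As $(\xi-M)_+\le\xi\min(\xi,M)/M$, we have $n^{-1}\sum_tE_{t-1}(\xi_t-M)_+\le\kappa_n/M$ for every unit vector $\bu$. By (\ref{net}),
\[
\Big\|\wh\bC_k(B)-\frac1n\sum_{t=1}^nI_t\var(\bX_t|\calF_{t-1})\Big\|\le\frac{4(2\kappa_n+3+x)}M .
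\]
Let $\ba_j$ be the columns of $\bA_0$, and put
\[
s_{tj}=E_{t-1}\min\{(\ba_j^\top\bX_t)^2,M\},\qquad\lambda_\omega(j)=\frac1n\sum_{t=1}^ns_{tj}I_t .
\]
Then $n^{-1}\sum_t|\sigma_{tj}^2-s_{tj}|\le\kappa_n/M$, and $n^{-1}\sum_ts_{tj}^2\le\kappa_n$ by Jensen's inequality. The matrices $\bC_\omega=\bA_0\diag\{\lambda_\omega(j)\}\bA_0^\top$ are thus within $e'=C(\kappa_n+x)/M$ of $\wh\bC_k(B)$. Their pairwise gap is at least $\delta_n-2\kappa_n/M$.

If $\kappa_n/M>\delta_n/4$, the assertion follows from $D\le1$. Otherwise the gap is at least $\delta_n/2$. Since $\Phi_n(\wh\bA)\le\Phi_n(\bA_0)\le e'$, condition (\ref{pert}) holds with $\bU=\wh\bA$ and $\ve=2e'$. Apply parts (i) and (ii) of Theorem~4, the latter in $\RR^n$ with the inner product $n^{-1}\sum_tf_tg_t$ and $h=\kappa_n$. \hfill$\Box$

\setcounter{equation}{0}
\renewcommand{\theequation}{D.\arabic{equation}}

\section*{Appendix D --- Proof of Theorem 4}

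The upper bounds follow from two lemmas. The first produces a Markov chain that moves at every step, although each function $\lambda_\omega$ changes little in mean square. The second limits how small those changes can be.

\head{Lemma 2} Let (\ref{pert}) hold and $D=D(\bU,\bA)>0$. There are a nonempty set $S\subset\{1,\cdots,d\}$ and a transition matrix $R$ on $S$, with zero diagonal, such that
\begin{equation}\label{slow}
\sum_{i'\in S}R(i,i')\{\lambda_\omega(i')-\lambda_\omega(i)\}^2\le\eta^2\quad\mbox{for all $i\in S$ and all $\omega$},
\end{equation}
where $\eta^2=8\ve^2/D$.

\head{Proof} We may take $\bA=\bI_d$. Let $\bU=(u_{ij})$ and $p_{ij}=u_{ij}^2$, so that $(p_{ij})$ is doubly stochastic. For each $\omega$ there is $\bGa=\diag(\mu_1,\cdots,\mu_d)$ with $\|\bC_\omega\bU-\bU\bGa\|\le\ve$. This matrix has entries $\{\lambda_\omega(i)-\mu_j\}u_{ij}$, and each of its rows and columns has length at most $\ve$. That is,
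\[
\sum_jp_{ij}\{\lambda_\omega(i)-\mu_j\}^2\le\ve^2\ \ \mbox{for all }i,\qquad
\sum_ip_{ij}\{\lambda_\omega(i)-\mu_j\}^2\le\ve^2\ \ \mbox{for all }j .
\]
The matrix $Q_{ii'}=\sum_jp_{ij}p_{i'j}$ is symmetric and stochastic. For every $i$,
\begin{equation}\label{Q}
\sum_{i'}Q_{ii'}\{\lambda_\omega(i')-\lambda_\omega(i)\}^2
\le2\sum_jp_{ij}\sum_{i'}p_{i'j}\big[\{\lambda_\omega(i')-\mu_j\}^2+\{\lambda_\omega(i)-\mu_j\}^2\big]\le4\ve^2 .
\end{equation}
Also $Q_{ii}=\sum_jp_{ij}^2\le\max_j|u_{ij}|$, so that
\[
\sum_{i<i'}Q_{ii'}=\frac12\sum_i(1-Q_{ii})\ge dD/2 .
\]
Regard $Q_{ii'}$, $i\ne i'$, as edge weights. Repeatedly delete a vertex whose total weight to the other remaining vertices is less than $D/2$. Not all vertices can be deleted, for then the total weight would be less than $dD/2$. On the remaining set $S$ we have $w_i=\sum_{i'\in S\setminus\{i\}}Q_{ii'}\ge D/2$. Put $R(i,i')=Q_{ii'}/w_i$ for distinct $i,i'\in S$. Then (\ref{Q}) gives (\ref{slow}). \hfill$\Box$

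\medskip
The entropy identity in the next proof is familiar from the study of harmonic functions of random walks (Kaimanovich and Vershik 1983; Benjamini, Duminil-Copin, Kozma and Yadin 2015). The second part adapts the classical argument that a bounded martingale in a Hilbert space cannot make many large jumps; compare Pisier (1975).

\head{Lemma 3} Let $R$ be a transition matrix with zero diagonal on a nonempty subset of $\{1,\cdots,d\}$. Suppose that (\ref{slow}) and the first condition in (\ref{pert}) hold. Let $T\ge1$ be an integer with $T\eta\le\delta/8$. Then $T\log(2T)\le2\log d$. Under the assumption of Theorem~4(ii), also $T\le2h/\delta^2$.

\head{Proof} Let $Y_0,Y_1,\cdots$ be the chain, started at any state $i$, and let $0\le m\le T$. By (\ref{slow}) and Doob's decomposition, $\lambda_\omega(Y_m)-\lambda_\omega(i)$ is the sum of a drift bounded by $m\eta\le\delta/8$ and a centred martingale with variance at most $m\eta^2\le\delta^2/(64T)$. Hence, using Chebyshev's inequality for the second bound,
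\begin{equation}\label{stay}
|E_i\lambda_\omega(Y_m)-\lambda_\omega(i)|\le\frac\delta8,\qquad
P_i\Big\{|\lambda_\omega(Y_m)-\lambda_\omega(i)|>\frac{3\delta}8\Big\}\le\frac1{4T}.
\end{equation}

Take distinct states $i,i'$ and $1\le m\le T$. Choose $\omega$ with $|\lambda_\omega(i)-\lambda_\omega(i')|>3\delta/4$, and let $F=\{l:|\lambda_\omega(l)-\lambda_\omega(i')|\le3\delta/8\}$. By (\ref{stay}), $R^{m-1}(i',F)\ge3/4$ and $R^m(i,F)\le1/(4T)$. The divergence between Bernoulli laws with means $a$ and $a'$ is at least $a\log(1/a')-\log2$. So the data processing inequality gives
\begin{equation}\label{KL}
{\rm KL}\{R^{m-1}(i',\cdot)\,\|\,R^m(i,\cdot)\}\ge\tfrac34\log(4T)-\log2\ge\tfrac12\log(2T).
\end{equation}
Now fix the starting state, and let $H$ denote Shannon entropy. By the Markov property, for $0\le m<T$,
\[
H(Y_T|Y_m)-H(Y_T|Y_{m+1})=E\,{\rm KL}\{R^{T-m-1}(Y_{m+1},\cdot)\,\|\,R^{T-m}(Y_m,\cdot)\}.
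\]
As $Y_{m+1}\ne Y_m$, the right side is at least $\frac12\log(2T)$ by (\ref{KL}). The left sides sum to $H(Y_T)\le\log d$. This proves the first claim.

For the second, $N_m=E(s_{Y_T}|Y_m)$, $0\le m\le T$, is a martingale in the Hilbert space. By (\ref{stay}), $|\langle N_m,g_\omega\rangle-\lambda_\omega(Y_m)|\le\delta/8$ for every $\omega$. Therefore
\[
\|N_{m+1}-N_m\|\ge\sup_\omega|\lambda_\omega(Y_{m+1})-\lambda_\omega(Y_m)|-\delta/4\ge3\delta/4 .
\]
The increments are orthogonal, so $9T\delta^2/16\le E\|N_T\|^2\le h$. \hfill$\Box$

\head{Proof of (i) and (ii)} Assume $D>0$, and take $R$ and $\eta$ from Lemma~2. Then $\eta>0$, since otherwise Lemma~3 would apply to every $T$. Put $T=\lfloor\delta/(8\eta)\rfloor$. Then
\[
D^{1/2}=\sqrt8\,\ve/\eta\le8\sqrt8\,(T+1)\,\ve/\delta .
\]
Either $T=0$ or Lemma~3 applies. In both cases $T+1\le C\ell_d$, and under the assumption of (ii) also $T+1\le1+2h/\delta^2$. \hfill$\Box$

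\head{Proof of (iii)} Let $T$ be the largest integer with $T^{2(2T+3)}\le d$. Then $c\ell_d\le T\le C\ell_d$. Put $\Delta=T^2$. By Erd\H{o}s and Sachs (1963), for $\Delta\ge4$ and $g\ge3$ there is a $\Delta$-regular graph with girth at least $g$ and at most $\Delta^g$ vertices. Take such a graph with $g=2T+3$; if $T=1$, take a single edge. Place disjoint copies of it on at least half of the vertices $1,\cdots,d$, and leave the other vertices isolated.

For an oriented edge $\omega=(i,i')$, let ${\rm dist}_\omega$ be the graph distance after removing that edge. Put
\[
\lambda_\omega(l)=\delta\{1-{\rm dist}_\omega(l,i)/T\}_+-\delta\{1-{\rm dist}_\omega(l,i')/T\}_+ .
\]
By the girth condition, the vertices within distance $T$ of $i$ or $i'$ induce a tree. Removing $\omega$ splits this tree in two, and each term of $\lambda_\omega$ is supported on one half. For each isolated vertex, add to the family $\delta$ times its indicator function. Let $\bLa_\omega$ be the corresponding diagonal matrices.

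We check the gap. Let $i$ be a non-isolated vertex and $l\ne i$. Take for $\omega$ the first edge of a shortest path from $i$ to $l$, or any edge leaving $i$ if there is no path. Then $\lambda_\omega(i)=\delta$ and $\lambda_\omega(l)\le0$. Isolated vertices are separated from all others by their indicators.

Let $\bK$ be skew-symmetric, with entries $\pm1/T$ on the edges and zero elsewhere. It commutes with the matrices of the isolated vertices. For an edge $\omega$, the matrix $\bK\bLa_\omega-\bLa_\omega\bK$ has entries $K_{ll'}\{\lambda_\omega(l')-\lambda_\omega(l)\}$. Their modulus is $2\delta/T$ on $\omega$, at most $\delta/T^2$ on the other edges of the tree, and zero elsewhere. The adjacency matrix of a forest with degrees at most $\Delta$ has norm at most $2\sqrt\Delta=2T$. Hence
\[
\|\bK\bLa_\omega-\bLa_\omega\bK\|\le4\delta/T .
\]
Put $s=\ve T/(4\delta)$, which is at most $1/2$ if $c$ is small, and let $\bU=e^{s\bK}$. Differentiating $e^{s\bK}\bLa_\omega e^{-s\bK}$ in $s$ shows that $\|\bU\bLa_\omega\bU^\top-\bLa_\omega\|\le\ve$.

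Odd powers of $\bK$ have zero diagonal, so $u_{ii}=\{\cos(s|\bK|)\}_{ii}$ with $|\bK|=(\bK^\top\bK)^{1/2}$. At a non-isolated vertex, $(|\bK|^2)_{ii}=1$. Also $(|\bK|^4)_{ii}\le2$, since in the absence of $4$-cycles at most $2\Delta^2$ closed walks of length four start at $i$. From $1-y^2/2\le\cos y\le1-y^2/2+y^4/24$ we obtain $7/8\le u_{ii}\le1-s^2/3$. Thus $u_{ii}$ is the largest entry of its row in modulus, and
\[
D(\bU,\bI_d)\ge s^2/6\ge c\,\ell_d^2\,\ve^2/\delta^2 .
\]
This proves (iii). \hfill$\Box$

\setcounter{equation}{0}
\renewcommand{\theequation}{E.\arabic{equation}}

\section*{Appendix E --- Proof of Corollary 1}

By Theorem~3 it suffices to show that $\kappa_n=O_P(1)$, and that $\delta_n$ exceeds a positive constant with probability tending to one. None of the bounds below depends on $\bA_0$.

The processes $(\sigma_{tj}^2,Z_{tj})$, $1\le j\le d$, are independent and geometrically $\beta$-mixing (Carrasco and Chen 2002). Since $E(\beta_j+\alpha_j\ve_{tj}^2)^2<1$, the same inequality holds with some exponent $r>2$, and then $E\sigma_{tj}^{2r}<\infty$. The constants are uniform in $j$, as the parameter set is finite. By (F2), bounding a maximum of squares by their sum,
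\begin{equation}\label{max}
E\max_j\Big|\frac1n\sum_{t=1}^n\{f(\sigma_{tj}^2)-Ef(\sigma_{tj}^2)\}\Big|^2\le\frac{Cd}n\max_j\|f(\sigma_{tj}^2)\|_{L_r}^2 .
\end{equation}

Given the past, $\bu^\top\bX_t$ is normal with a variance $v$ that is a fixed convex combination of the $\sigma_{tj}^2$. The summand in $\kappa_n$ is at most $\min(3v^2,Mv)\le6f(v)$, where $f(v)=Mv^2/(M+v)$ is convex. Hence $\kappa_n\le1+6\max_jn^{-1}\sum_tf(\sigma_{tj}^2)$. Now $f(v)\le\min(v^2,Mv)$ and $dM^2\le n$. So (\ref{max}) gives $\kappa_n=O_P(1)$.

Next put $I_{ti}=I(|Z_{t-1,i}|>1)$. We have $\cov(\sigma_{t-1,i}^2,I_{ti})\ge0$, because $E(I_{ti}|\sigma_{t-1,i}^2)$ is increasing. For $j\ne i$, independence and Jensen's inequality then give
\[
E\{(\sigma_{ti}^2-\sigma_{tj}^2)I_{ti}\}=\cov(\sigma_{ti}^2,I_{ti})\ge\alpha_iE(Z_{ti}^2-1)_+\ge\alpha_iE(\ve_{ti}^2-1)_+\ge c_1>0 .
\]
Let $\bv_i$ be a point of the net with $\|\bv_i-\ba_i\|\le\gamma\le1/4$, and put $I'_{ti}=I(|\bv_i^\top\bX_{t-1}|>1)$. Then
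\[
|I_{ti}-I'_{ti}|\le I\big(\big||Z_{t-1,i}|-1\big|\le\sqrt\gamma\big)+I\big\{|(\bv_i-\ba_i)^\top\bX_{t-1}|>\sqrt\gamma\big\}.
\]
Given $\calF_{t-2}$, the first event has probability at most $C\sqrt\gamma$, as every centred normal density is at most $1/|z|$ at $z$. By Chebyshev's inequality and (\ref{max}), the conditional probabilities of the second event have time average at most $\gamma\max_jn^{-1}\sum_t\sigma_{t-1,j}^2=\gamma+o_P(1)$. Azuma's inequality and a union bound give
\[
\max_i\frac1n\sum_{t=1}^n|I_{ti}-I'_{ti}|\le C\sqrt\gamma+o_P(1).
\]

Fix $K>0$ and put $\tau(K)=\max_jE(\sigma_{tj}^2-K)_+$. By (\ref{max}), $\max_jn^{-1}\sum_t(\sigma_{tj}^2-K)_+\le\tau(K)+o_P(1)$. An average of $n$ bounded, geometrically mixing variables has fourth central moment $O(n^{-2})$ (Rio 2017, Chapter~2). Since $d^2/n^2\to0$, the $d^2$ averages $n^{-1}\sum_t\min(\sigma_{tj}^2,K)I_{ti}$ are uniformly within $o_P(1)$ of their means. Combining these bounds,
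\[
\delta_n\ge\min_{i\ne j}\frac1n\sum_{t=1}^n(\sigma_{ti}^2-\sigma_{tj}^2)I'_{ti}\ge c_1-2\tau(K)-CK\sqrt\gamma-o_P(1).
\]
Choose $K$ large and then $\gamma$ small. Then $P(\delta_n\ge c_1/2)\to1$. \hfill$\Box$

\section*{References}
\begin{description}
\item Afsari, B. (2008). Sensitivity analysis for the problem of matrix joint diagonalization. {\sl SIAM J. Matrix Anal. Appl.}, {\bf 30}, 1148--1171.
\item Arcones, M.A. and Yu, B. (1994). Central limit theorems for empirical and U-processes of stationary mixing sequences. {\sl J. Theoret. Probab.}, {\bf 7}, 47--71.
\item Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
\item Benjamini, I., Duminil-Copin, H., Kozma, G. and Yadin, A. (2015). Disorder, entropy and harmonic functions. {\sl Ann. Probab.}, {\bf 43}, 2332--2373.
\item Berbee, H.C.P. (1979). {\sl Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.
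\item Bi, Y., Guo, Y., Cai, J., Li, X., Li, Z. and Calhoun, V.D. (2026). From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228.
\item Boswijk, H.P. and van der Weide, R. (2011). Method of moments estimation of GO-GARCH models. {\sl J. Econometrics}, {\bf 163}, 118--126.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\sl ESAIM Probab. Stat.}, {\bf 9}, 323--375.
\item Cardoso, J.-F. (1994). Perturbation of joint diagonalizers. Technical report, T\'el\'ecom Paris.
\item Carrasco, M. and Chen, X. (2002). Mixing and moment properties of various GARCH and stochastic volatility models. {\sl Econometric Theory}, {\bf 18}, 17--39.
\item Catoni, O. (2016). PAC-Bayesian bounds for the Gram matrix and least squares regression with a random design. arXiv:1603.05229.
\item Chang, J., Guo, B. and Yao, Q. (2018). Principal component analysis for second-order stationary vector time series. {\sl Ann. Statist.}, {\bf 46}, 2094--2124.
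\item Davis, C. and Kahan, W.M. (1970). The rotation of eigenvectors by a perturbation. III. {\sl SIAM J. Numer. Anal.}, {\bf 7}, 1--46.
\item Davydov, Yu.A. (1968). Convergence of distributions generated by stationary stochastic processes. {\sl Theory Probab. Appl.}, {\bf 13}, 691--696.
\item Erd\H{o}s, P. and Sachs, H. (1963). Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. {\sl Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, {\bf 12}, 251--257.
\item Fan, J., Wang, M. and Yao, Q. (2005). Modelling multivariate volatilities via conditionally uncorrelated components. arXiv:math/0506027. Our references are to this version. A later version appeared in {\sl J. Roy. Statist. Soc. B}, {\bf 70} (2008), 679--702.
\item Han, Y., Chen, R., Zhang, C.-H. and Yao, Q. (2024). Simultaneous decorrelation of matrix time series. {\sl J. Amer. Statist. Assoc.}, {\bf 119}, 957--969.
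\item He, H. and Kressner, D. (2024). Randomized joint diagonalization of symmetric matrices. {\sl SIAM J. Matrix Anal. Appl.}, {\bf 45}, 661--684.
\item Hu, Y.-P. and Tsay, R.S. (2014). Principal volatility component analysis. {\sl J. Bus. Econom. Statist.}, {\bf 32}, 153--164.
\item Kaimanovich, V.A. and Vershik, A.M. (1983). Random walks on discrete groups: boundary and entropy. {\sl Ann. Probab.}, {\bf 11}, 457--490.
\item Matteson, D.S. and Tsay, R.S. (2011). Dynamic orthogonal components for multivariate time series. {\sl J. Amer. Statist. Assoc.}, {\bf 106}, 1450--1463.
\item Miettinen, J., Matilainen, M., Nordhausen, K. and Taskinen, S. (2020). Extracting conditionally heteroskedastic components using independent component analysis. {\sl J. Time Ser. Anal.}, {\bf 41}, 293--311.
\item Pisier, G. (1975). Martingales with values in uniformly convex spaces. {\sl Israel J. Math.}, {\bf 20}, 326--350.
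\item Rio, E. (2017). {\sl Asymptotic Theory of Weakly Dependent Random Processes}. Springer, Berlin.
\item van der Vaart, A.W. and Wellner, J.A. (1996). {\sl Weak Convergence and Empirical Processes}. Springer, New York.
\item Vershynin, R. (2018). {\sl High-Dimensional Probability}. Cambridge University Press.
\end{description}

\end{document}
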